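\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A short convergence proof for the forward-backward-forward method for pseudo-monotone variational inequalities in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo\c t, Csetnek and Vuong proved that Tseng's forward-backward-forward method, in continuous and in discrete time, converges weakly for solvable variational inequalities whose operator is pseudo-monotone, Lipschitz continuous and sequentially weak-to-weak continuous. The difficult step is to show that weak cluster points are solutions. The usual argument constructs a sequence of perturbed test points and then appeals to Minty's lemma. We replace it by a few lines involving one fixed point of a line segment. Together with a single descent inequality, this gives a self-contained proof for the dynamical system and for the underrelaxed and overrelaxed algorithms. Since the segment lies in the feasible set, pseudo-monotonicity and weak continuity are needed only on that set.
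\end{abstract}

\section{Introduction and preliminaries}

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set, and $F:H\to H$ a Lipschitz continuous operator. This paper concerns the variational inequality VI($F,C$), which asks for a point $x^*\in C$ satisfying
\begin{equation}\label{VI}
\ip{F(x^*)}{u-x^*}\ge 0\quad\forall u\in C.
\end{equation}
We write $\Omega$ for the set of such points and $P_C$ for the projection onto $C$.

Two classical methods for monotone $F$ are the extragradient method of Korpelevich \cite{Kor} and the forward-backward-forward method of Tseng \cite{Tseng}. The second uses one projection per step:
\[
\begin{cases}
y_n=P_C(x_n-\lambda F(x_n))\\
x_{n+1}=y_n+\lambda(F(x_n)-F(y_n))
\end{cases}
\quad\forall n\ge0.
\]
Its continuous-time version is due to Banert and Bo\c t \cite{BB}. For pseudo-monotone and sequentially weak-to-weak continuous operators, Vuong \cite{Vuong} obtained the weak convergence of the extragradient method. Bo\c t, Csetnek and Vuong \cite{BCV} then did the same for Tseng's method. Their main result has a continuous form \cite[Theorem 2.1]{BCV} and a discrete form \cite[Theorem 3.1]{BCV}, and both assume pseudo-monotonicity on all of $H$.

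The difficulty lies in identifying weak cluster points. One has a sequence $(y_n)_{n\ge0}$ in $C$ with weak limit $p$ and
\[
\liminf_{n\to+\infty}\ip{F(y_n)}{u-y_n}\ge0\quad\forall u\in C.
\]
Both entries of the inner product converge only weakly, so one cannot pass to the limit. The proof in \cite{BCV}, which follows \cite{Vuong}, first sets aside the case $F(p)=0$ and bounds $\|F(y_n)\|$ away from zero. It then takes tolerances $\epsilon_k\downarrow0$, constructs a matching subsequence, and applies pseudo-monotonicity at the points
\begin{equation}\label{perturbed}
u+\epsilon_k\frac{F(y_{n_k})}{\|F(y_{n_k})\|^2},
\end{equation}
which may lie outside $C$. In the limit one gets $\ip{F(u)}{u-p}\ge0$ for all $u\in C$, and Minty's lemma \cite[Lemma 2.1]{CY} turns this into \eqref{VI}. The same construction is used in \cite[Lemma 8.1]{SILD} and \cite[Lemma 3.6]{DMSV}. The latter assumes pseudo-monotonicity only on the feasible set, although its proof applies it at the points \eqref{perturbed}. With further case distinctions, the construction also appears in work on quasi-monotone operators \cite{LY,WLY}.

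We give a direct argument (Proposition \ref{closed}). If $p$ violates \eqref{VI} at $u$, then pseudo-monotonicity allows us to replace $y_n$, in the second entry of the inner product, by a \emph{fixed} point $z$ between $p$ and $u$. Only one weakly convergent sequence remains, and taking the limit gives a contradiction. There are no cases, tolerances or lower bounds on $\|F(y_n)\|$, and the Minty problem is never introduced. The resulting Theorems \ref{continuous} and \ref{discrete} contain Theorems 2.1, 3.1, 3.2 and 3.3 of \cite{BCV}.

Moving a short distance along a segment is the classical device behind Minty's lemma \cite{Minty}, and it is familiar in the theory of quasi-monotone variational inequalities (see \cite{AH}, and \cite{AC} for related stability results). We have not seen it used to remove \eqref{perturbed}, and this is the contribution of the paper. The other ingredients are known, and we include their short proofs. In particular, the descent estimate goes back to Tseng \cite{Tseng}. The residual operator $M$ used below is taken from Bo\c t, Sedlmayer and Vuong \cite[Proposition 1]{BSV}, and the constant in Proposition \ref{descent} is implicit in their inequality (18). For the cluster points in the pseudo-monotone case, \cite[Remark 3]{BSV} refers back to \cite{BCV}.

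It remains to fix the terminology and the hypotheses. Weak convergence is denoted by $\rightharpoonup$.

\begin{Definition}
The operator $F$ is called
\begin{itemize}
\item[(a)] \emph{pseudo-monotone on $C$} if, for $x,y\in C$, the inequality $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge0$;
\item[(b)] \emph{sequentially weak-to-weak continuous on $C$} if $F(y_n)\rightharpoonup F(p)$ whenever $(y_n)_{n\ge0}\subseteq C$ and $y_n\rightharpoonup p$.
\end{itemize}
\end{Definition}

\begin{Assumption}\label{A}
The set $\Omega$ is nonempty. The operator $F$ is Lipschitz continuous on $H$ with constant $L>0$, and it is pseudo-monotone and sequentially weak-to-weak continuous on $C$. The stepsize $\lambda$ satisfies $q:=\lambda L\in(0,1)$.
\end{Assumption}

We use the following textbook facts. Weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, and $C$ is weakly closed. The projection $P_C$ is nonexpansive and satisfies
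\begin{equation}\label{proj}
\ip{w-P_C(w)}{u-P_C(w)}\le0\quad\forall w\in H\ \ \forall u\in C.
\end{equation}
Finally, by the Cauchy--Lipschitz theorem, a differential equation in $H$ with an autonomous, globally Lipschitz right-hand side has a unique $C^1$ solution on $[0,+\infty)$ for each initial value.

\section{The forward-backward-forward dynamical system}

Given $x_0\in H$, the system studied in \cite{BB,BCV} is
\begin{equation}\label{DS}
\begin{cases}
y(t)=P_C(x(t)-\lambda F(x(t)))\\
\dot x(t)+x(t)=y(t)+\lambda\,[F(x(t))-F(y(t))]\\
x(0)=x_0.
\end{cases}
\end{equation}
For $x\in H$ put
\[
Y(x):=P_C(x-\lambda F(x)),\qquad M(x):=x-Y(x)-\lambda\,[F(x)-F(Y(x))].
\]
Then \eqref{DS} reads $\dot x=-M(x)$, $x(0)=x_0$. The operator $M$ is Lipschitz continuous, being built from Lipschitz maps by sums and compositions. Hence \eqref{DS} has a unique global $C^1$ solution $x$.

Let $x\in H$ and $y=Y(x)$. The Lipschitz continuity of $F$ gives
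\begin{equation}\label{size}
\|M(x)-(x-y)\|\le q\|x-y\|,\quad\text{so}\quad (1-q)\|x-y\|\le\|M(x)\|\le(1+q)\|x-y\|.
\end{equation}
Since $x-\lambda F(x)-y=M(x)-\lambda F(y)$, inequality \eqref{proj} with $w=x-\lambda F(x)$ becomes
\begin{equation}\label{basic}
\lambda\ip{F(y)}{y-u}\le\ip{M(x)}{y-u}\quad\forall u\in C.
\end{equation}

Convergence will follow from Opial's lemma \cite{Opial}, which we state for discrete and continuous time at once.

\begin{Lemma}\label{opial}
Let $T$ be $\mathbb N$ or $[0,+\infty)$, let $x:T\to H$, and let $\Omega\ne\emptyset$. Suppose that
\begin{itemize}
\item[(i)] $\|x(t)-x^*\|$ has a finite limit as $t\to+\infty$ for each $x^*\in\Omega$;
\item[(ii)] $p\in\Omega$ whenever $t_n\to+\infty$ and $x(t_n)\rightharpoonup p$.
\end{itemize}
Then $x(t)$ converges weakly to a point of $\Omega$ as $t\to+\infty$.
\end{Lemma}

\begin{proof}
By (i), $x(t)$ is bounded for large $t$, so it suffices to show that any two weak limits $p,p'$ as in (ii) coincide. Both lie in $\Omega$. Therefore
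\[
2\ip{x(t)}{p-p'}=\|x(t)-p'\|^2-\|x(t)-p\|^2+\|p\|^2-\|p'\|^2
\]
has a limit. It follows that $\ip{p}{p-p'}=\ip{p'}{p-p'}$, that is, $p=p'$.
\end{proof}

The next two propositions correspond to the two hypotheses of this lemma.

\begin{Proposition}\label{descent}
Under Assumption \ref{A}, for all $x\in H$ and $x^*\in\Omega$,
\[
\ip{M(x)}{x-x^*}\ge\frac1{1+q}\|M(x)\|^2.
\]
\end{Proposition}

\begin{proof}
Let $y=Y(x)\in C$. Since $\ip{F(x^*)}{y-x^*}\ge0$, pseudo-monotonicity gives $\ip{F(y)}{y-x^*}\ge0$. Thus $\ip{M(x)}{y-x^*}\ge0$ by \eqref{basic}. Using \eqref{size} twice, we obtain
\begin{align*}
2\ip{M(x)}{x-x^*}\ge2\ip{M(x)}{x-y}
&=\|M(x)\|^2+\|x-y\|^2-\|M(x)-(x-y)\|^2\\
&\ge\|M(x)\|^2+(1-q^2)\|x-y\|^2\\
&\ge\Big(1+\frac{1-q}{1+q}\Big)\|M(x)\|^2=\frac2{1+q}\|M(x)\|^2.\qedhere
\end{align*}
\end{proof}

\begin{Proposition}\label{closed}
Under Assumption \ref{A}, if $x_n\rightharpoonup p$ and $\|M(x_n)\|\to0$, then $p\in\Omega$.
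\end{Proposition}

\begin{proof}
Let $y_n=Y(x_n)\in C$. By \eqref{size} we have $\|x_n-y_n\|\to0$, so $y_n\rightharpoonup p$ and $p\in C$.

Suppose that $\ip{F(p)}{p-u}>0$ for some $u\in C$. As $F$ is continuous, we can fix $s\in(0,1)$ such that $z:=p+s(u-p)\in C$ satisfies $\ip{F(z)}{p-u}>0$. Then
\[
\ip{F(z)}{y_n-z}\to s\ip{F(z)}{p-u}>0,
\]
so pseudo-monotonicity gives $\ip{F(y_n)}{y_n-z}\ge0$ for all large $n$. For these $n$, by \eqref{basic},
\begin{equation}\label{key}
\ip{F(y_n)}{z-u}\le\ip{F(y_n)}{y_n-u}\le\frac1\lambda\ip{M(x_n)}{y_n-u}.
\end{equation}
The right-hand side tends to $0$, because $(y_n)_{n\ge0}$ is bounded. The left-hand side tends to $(1-s)\ip{F(p)}{p-u}>0$, because $F(y_n)\rightharpoonup F(p)$. This is a contradiction.
\end{proof}

We can now prove the continuous form of the main result, \cite[Theorem 2.1]{BCV}.

\begin{Theorem}\label{continuous}
Under Assumption \ref{A}, the trajectories $x(t)$ and $y(t)$ of \eqref{DS} converge weakly, as $t\to+\infty$, to the same point of $\Omega$.
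\end{Theorem}

\begin{proof}
Let $x^*\in\Omega$. By Proposition \ref{descent} and $q<1$,
\[
\frac{d}{dt}\|x(t)-x^*\|^2=-2\ip{M(x(t))}{x(t)-x^*}\le-\|\dot x(t)\|^2.
\]
Hence $\|x(t)-x^*\|$ converges and $\int_0^{+\infty}\|\dot x(r)\|^2\,dr<+\infty$.

Let $K$ be a Lipschitz constant of $M$. For $\tau\in[t,t+1]$ we have
\[
\|\dot x(t)\|\le\|\dot x(\tau)\|+K\|x(\tau)-x(t)\|\le\|\dot x(\tau)\|+K\int_t^{t+1}\|\dot x(r)\|\,dr.
\]
Integrating over $\tau$ and applying the Cauchy--Schwarz inequality, we get
\[
\|M(x(t))\|=\|\dot x(t)\|\le(1+K)\Big(\int_t^{t+1}\|\dot x(r)\|^2\,dr\Big)^{1/2}\to0\quad\text{as }t\to+\infty.
\]
Proposition \ref{closed} now gives hypothesis (ii) of Lemma \ref{opial}, so $x(t)$ converges weakly to a point of $\Omega$. By \eqref{size}, $\|x(t)-y(t)\|\to0$, and $y(t)$ has the same weak limit.
\end{proof}

\section{The relaxed forward-backward-forward algorithm}

The explicit Euler scheme for $\dot x=-M(x)$ with steps $\rho_n$ is $x_{n+1}=x_n-\rho_nM(x_n)$. Written out, it is the relaxed method of \cite{BCV}.

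\begin{algo}\label{alg}
Given $x_0\in H$, $\lambda>0$ and $(\rho_n)_{n\ge0}\subseteq[0,+\infty)$, compute
\[
\begin{cases}
y_n=P_C(x_n-\lambda F(x_n))\\
x_{n+1}=\rho_n\big(y_n+\lambda(F(x_n)-F(y_n))\big)+(1-\rho_n)x_n
\end{cases}
\quad\forall n\ge0.
\]
\end{algo}

In \cite{BCV} the iteration is stopped if $y_n=x_n$ or $F(y_n)=0$, since then $y_n\in\Omega$. The proof below does not need this test.

\begin{Theorem}\label{discrete}
Let Assumption \ref{A} hold, and let
\begin{equation}\label{rho}
0<\liminf_{n\to+\infty}\rho_n\le\limsup_{n\to+\infty}\rho_n<\frac2{1+q}.
\end{equation}
Then the sequences $(x_n)_{n\ge0}$ and $(y_n)_{n\ge0}$ of Algorithm \ref{alg} converge weakly to the same point of $\Omega$.
\end{Theorem}

\begin{proof}
Let $x^*\in\Omega$. Expanding $\|x_n-x^*-\rho_nM(x_n)\|^2$ and applying Proposition \ref{descent}, we get
\[
\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\rho_n\Big(\frac2{1+q}-\rho_n\Big)\|M(x_n)\|^2.
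\]
By \eqref{rho}, the factor $\rho_n\big(\frac{2}{1+q}-\rho_n\big)$ exceeds a positive constant for all large $n$. Hence $\|x_n-x^*\|$ converges and $\|M(x_n)\|\to0$. By Proposition \ref{closed} and Lemma \ref{opial}, $(x_n)_{n\ge0}$ converges weakly to a point of $\Omega$. By \eqref{size}, $(y_n)_{n\ge0}$ has the same weak limit.
\end{proof}

\begin{Remark}
Theorem \ref{discrete} contains three results of \cite{BCV}.
\begin{itemize}
\item[(a)] Since $\frac2{1+q}>1$, condition \eqref{rho} holds when $(\rho_n)_{n\ge0}\subseteq[0,1]$ and $\liminf_{n\to+\infty}\rho_n>0$. This gives the discrete form of the main result, \cite[Theorem 3.1]{BCV}.
\item[(b)] In finite dimensions weak and strong convergence agree, so the weak continuity of $F$ follows from its Lipschitz continuity. This gives \cite[Theorem 3.2]{BCV}, where pseudo-monotonicity is assumed only on $C$.
\item[(c)] Since $\frac2{1+q}=2-\frac{2\lambda L}{1+\lambda L}$, condition \eqref{rho} also covers the whole overrelaxed range of \cite[Theorem 3.3]{BCV}.
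\end{itemize}
\end{Remark}

\section{Conclusions and further research}

The weak convergence of the forward-backward-forward method, in continuous and in discrete time, follows from the elementary relations \eqref{size} and \eqref{basic} and Opial's lemma. Pseudo-monotonicity is applied twice, once at a solution and once at a point of a feasible segment. Weak continuity is applied once, on the left-hand side of \eqref{key}.

The segment argument does not depend on how the points $y_n$ are generated. It needs only that $y_n\in C$, that $y_n\rightharpoonup p$, and that $\liminf_{n\to+\infty}\ip{F(y_n)}{u-y_n}\ge0$ for each $u\in C$. Under the same hypotheses on $F$, it can therefore replace the construction \eqref{perturbed} in the analysis of any other projection method for which these three properties are known.

\end{document}
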